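\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\PL}{\mathcal{PL}}
\newcommand{\PLl}{\mathcal{PL}_{\rm loc}}
\newcommand{\PLc}{\mathcal{PL}_{\rm c}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Lipschitz piecewise linear approximation in separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the separable Banach spaces on which continuous functions can be approximated by locally piecewise linear ones. They are exactly the spaces containing a nonempty bounded open set whose boundary is covered by countably many closed hyperplanes. In infinite dimensions they are also characterized by a game in which one player tries to force a bounded divergent series. On such a space, every $L$-Lipschitz real function is a uniform limit of $L$-Lipschitz locally piecewise linear functions, and also of $L$-Lipschitz $C^\infty$ functions. In particular, one bump function depending locally on finitely many coordinates, even a discontinuous one, yields a Lipschitz $C^\infty$ bump function of the same kind. Neither convexity nor a basis is assumed. On every other separable Banach space, continuous functions with countably many affine pieces obey a maximum principle and cannot approximate the norm.
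\end{abstract}

\section{Introduction}
Piecewise linear optimization problems retain much of the finite structure of linear ones, and for this reason they often serve as substitutes for nonlinear problems. Let $X$ and $Y$ be real normed spaces. Following Zheng and Yang \cite{ZY}, we write $f\in\PL(X,Y)$ if {\it there are polyhedra $P_1,\dots,P_m$ in $X$ and continuous affine maps $a_1,\dots,a_m:X\to Y$ with}
\begin{equation}\label{pl}
X=P_1\cup\dots\cup P_m\quad\text{and}\quad f=a_i\ \text{ on }P_i\quad(i=1,\dots,m).
\end{equation}
Here a polyhedron is an intersection of finitely many closed half-spaces. Zheng and Yang proved that such a map is linear up to a finite dimensional correction. With this representation they reduced piecewise linear vector optimization problems to finite dimensions and extended the structure theorem of Arrow, Barankin and Blackwell \cite{ABB}.

One of the motivations in \cite{ZY} is the approximation of nonlinear functions. But the same representation limits what can be approximated. A real function of the form (\ref{pl}) is constant along a subspace of finite codimension. If $\dim X=\infty$, its uniform distance from the norm on the unit ball is therefore at least $1/2$. Infinitely many pieces are needed, and there are two natural ways to allow them.
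\begin{itemize}
\item A map is {\it locally piecewise linear}, $f\in\PLl(X,Y)$, if near each point it agrees with a member of $\PL(X,Y)$. The representation of \cite{ZY} then holds near each point.
\item A map is {\it countably piecewise linear}, $f\in\PLc(X,Y)$, if it is continuous and there are continuous affine maps $a_1,a_2,\dots$ with $f(x)\in\{a_1(x),a_2(x),\dots\}$ for all $x$.
\end{itemize}
We omit $Y$ when $Y=\R$. For separable $X$, the first class is contained in the second. We ask on which spaces these classes approximate all continuous functions, and whether the approximation can respect Lipschitz constants.

These questions are tied to a notion from Banach space theory. A function $f$ {\it depends locally on finitely many coordinates} (is LFC) if every point has a neighborhood $W$ for which there is a closed subspace $F$ of finite codimension with
$$
f(y)=f(z)\quad\text{whenever }y,z\in W\text{ and }y-z\in F.
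$$
Members of $\PLl(X)$ are LFC. A {\it bump} is a real function with nonempty bounded support; we do not require it to be continuous. The convex case is described by the following theorem of Fonf \cite{Fo} and H\'ajek \cite{Ha95} (see \cite{DFH} for the approximation of convex bodies).

\medskip
{\bf Theorem FH.} {\it For a separable Banach space $X$, the following are equivalent: $X$ has an equivalent norm whose unit ball meets every finite dimensional subspace in a polytope; $X$ has an equivalent norm which is the pointwise maximum of countably many linear functionals; $X$ has an equivalent norm which is LFC and of class $C^\infty$ away from the origin.}
\medskip

Such spaces are called isomorphically polyhedral. Without convexity, the known results are much less complete. A Banach space with a continuous LFC bump is Asplund, and each of its closed infinite dimensional subspaces contains $c_0$ \cite{PWZ,FZ}. Johanis \cite{Jo} studied the structural consequences of discontinuous LFC bumps. The closest earlier result is that of H\'ajek and Johanis \cite{HJ08}: a space with a Schauder basis and a continuous LFC bump has a $C^\infty$ LFC bump. It does not assert a bound on the derivative. The theorems on smooth Lipschitz approximation \cite{Fry,HJ10} take such a bound as their hypothesis, in the form of a Lipschitz smooth bump. A smooth norm supplies one at once, but a smooth bump may have unbounded derivative, and it is not known to us whether this can always be repaired. We refer to \cite{DGZ,HJb} for background.

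Our answer uses the following variant of the asymptotic games of Banach space theory (cf.\ \cite{OS}). Let $\dim X=\infty$. In round $j$ of the game $\mathcal G(X)$, Player I names a number $\delta_j>0$ and a closed subspace $G_j$ of finite codimension. Player II replies with a vector
$$
v_j\in G_j,\qquad \|v_j\|=\delta_j.
$$
Player I wins if the series $\sum_jv_j$ has bounded partial sums but does not converge. On $c_0$, Player I wins by taking $\delta_j=1$ and sufficiently remote tail subspaces. On a Hilbert space, Player II wins by choosing orthogonal vectors.

Section 2 contains tools valid in all separable spaces. In Section 3 we turn a winning strategy of Player I into a Lipschitz function. In Section 4 we prove the main result, Theorem \ref{main}. It shows in particular that, {\it for an infinite dimensional separable Banach space $X$, the following are equivalent:}
\begin{itemize}
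\item {\it Player I has a winning strategy in $\mathcal G(X)$;}
\item {\it the boundary of some nonempty bounded open set is covered by countably many closed hyperplanes;}
\item {\it $X$ has an LFC bump;}
\item {\it every $L$-Lipschitz function on $X$ is a uniform limit of $L$-Lipschitz locally piecewise linear functions;}
\item {\it every $L$-Lipschitz function on $X$ is a uniform limit of $L$-Lipschitz $C^\infty$ LFC functions.}
\end{itemize}
This is a nonconvex counterpart of Theorem FH. It removes the basis and continuity assumptions from \cite{HJ08}, and it adds the Lipschitz conclusion with no loss in the constant. When the conditions fail, even $\PLc(X)$ approximates the norm no better than $\PL(X)$ does (Corollary \ref{dich}).

The main difficulty is to obtain a global Lipschitz bound from a hypothesis that contains no uniform estimate. We proceed as follows.\\
{\bf Step 1} (A bounded set). We construct commuting nonlinear retractions $R_n$ of $X$ onto finite dimensional subspaces. We group the increments $R_nx-R_{n-1}x$ into moves against the winning strategy, and reject $x$ if an increment is too large. The points that are never rejected form a bounded set $A$ with $R_n(A)\subset A$.\\
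{\bf Step 2} (A norm). We construct an equivalent norm $N$ with the following property. For all $x$, $b$ and $n$, either $R_nb$ is at least as close to $x$ as $b$ is, or the tail of $x-b$ contracts by a fixed factor from stage $n$ to stage $n+1$, up to a small error.\\
{\bf Step 3} (The distance function). The $N$-distance $\varphi$ to $A$ is Lipschitz. Steps 1 and 2 imply that each $x$ minimizes $\varphi$ over a whole affine subspace of finite codimension. Thus $\varphi$ is a pointwise maximum of Lipschitz functions of finitely many variables, and these can be approximated one at a time.

\section{Piecewise linear functions and retractions in normed spaces}
We write $B(x,r)$ for the open ball, $d(x,D)$ for the distance from $x$ to a set $D$, and $\partial D$ for the boundary of $D$. Topological terms refer to the norm topology unless stated otherwise. Passing to a common refinement in (\ref{pl}) and cutting by half-spaces shows that $\PLl(X)$ is stable under linear combinations, finite maxima and finite minima. Local piecewise linearity is also preserved by composition with continuous affine maps.

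The first lemma makes a countable supremum locally finite. Adding constants that tend to zero for this purpose is a familiar device in polyhedral renorming (cf.\ \cite{Fo,Ha95,DFH}).

\begin{lem}\label{sup}
Let $f:X\to\R$ be continuous. For $i\ge1$, let $W_i\subset X$ be open, let $h_i\in\PLl(X)$ be $L$-Lipschitz, and put $O_i:=\{x\in W_i:\,h_i(x)>f(x)\}$. Suppose that, for some positive numbers $a_i\to0$,
$$
h_i\le f+a_i\ \text{ on }W_i,\qquad {\rm cl}(O_i)\subset W_i,\qquad X=\bigcup_iO_i.
$$
Then $h(x):=\sup\{h_i(x):\,x\in W_i\}$ defines an $L$-Lipschitz member of $\PLl(X)$ with $f<h\le f+\max_ia_i$.
\end{lem}

\begin{proof}
The two inequalities are immediate. Given $x_0$, choose $i_0$, $c>0$ and a neighborhood $W\subset W_{i_0}$ of $x_0$ on which $h_{i_0}>f+c$. Indices outside the finite set $J:=\{i:\,a_i>c\}$ do not affect $h$ on $W$. Since ${\rm cl}(O_i)\subset W_i$, we can shrink $W$ so that each $i\in J$ satisfies $W\subset W_i$ or $W\cap O_i=\emptyset$. On $W$, the function $h$ is then the maximum of those $h_i$ with $i\in J$ and $W\subset W_i$. Hence $h\in\PLl(X)$. It is also locally $L$-Lipschitz, and so $L$-Lipschitz.
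\end{proof}

The next lemma reduces Lipschitz approximation to the construction of a single function. It plays the role of the sup-partitions of unity in \cite{Fry,HJ10}.

\begin{lem}\label{clamp}
Let $X$ be a separable normed space. Suppose that some $K$-Lipschitz function $g\in\PLl(X)$ satisfies $\inf_{x}(g(x)-\|x\|)>-\infty$. Then every $L$-Lipschitz function $f:X\to\R$ is a uniform limit of $KL$-Lipschitz members of $\PLl(X)$.
\end{lem}

\begin{proof}
Fix $\varepsilon>0$ and put $\gamma(x):=\lambda\max\{g(x/\lambda)-g(0)-1,\,0\}$. This is a nonnegative $K$-Lipschitz member of $\PLl(X)$ which vanishes near $0$. We take $\lambda>0$ so small that $\gamma(x)\ge\|x\|-\varepsilon$ for all $x$. Let $(z_i)$ be dense in $X$, and let $Q_i(x,\cdot)$ be the nearest point map from $\R$ onto the interval
$$
I_i(x):=[f(z_i)-L\gamma(x-z_i),\ f(z_i)+L\gamma(x-z_i)].
$$
This interval meets $J(x):=[f(x)-L\varepsilon,\,f(x)+L\varepsilon]$, so $Q_i(x,\cdot)$ maps $J(x)$ into itself. Define
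$$
h_n(x):=Q_1\big(x,Q_2(x,\dots Q_n(x,0)\dots)\big).
$$
The function $h_n$ is obtained from $0$ and the endpoints of $I_1,\dots,I_n$ by maxima and minima. It is therefore a $KL$-Lipschitz member of $\PLl(X)$. If $\gamma(x-z_n)=0$, then $I_n(x)$ is a single point of $J(x)$, and so $h_m(x)=h_n(x)\in J(x)$ for all $m\ge n$. Every point has a neighborhood on which this happens for a fixed $n$. Hence $h:=\lim_nh_n$ is a $KL$-Lipschitz member of $\PLl(X)$ with $|h-f|\le L\varepsilon$.
\end{proof}

To pass to smooth functions we use convolution in infinitely many directions, a technique found in \cite{FWZ} (see also \cite{HJ08,HJb}).

\begin{lem}\label{smooth}
On a separable Banach space, every $L$-Lipschitz LFC function $h$ is a uniform limit of $L$-Lipschitz $C^\infty$ LFC functions.
\end{lem}

\begin{proof}
Let $(u_j)$ be dense in the unit ball. Take independent random variables $\xi_j$ with $C^\infty$ densities supported in $[-2^{-j}\varepsilon,2^{-j}\varepsilon]$. The sum $\xi:=\sum_{j\ge1}\xi_ju_j$ takes its values in a compact set $K$. The expectation $g(x):=\mathbb E\,h(x-\xi)$ is $L$-Lipschitz, and $|g-h|\le L\varepsilon$.

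Fix $x_0$. Cover $x_0-K$ by finitely many open sets as in the definition of LFC, and let $F$ be the intersection of the associated subspaces. For some $r>0$, each ball $B(x_0-k,r)$ with $k\in K$ lies in one of these sets. Hence $g(y)=g(z)$ if $y,z\in B(x_0,r)$ and $y-z\in F$, so $g$ is LFC.

Choose $m$ with ${\rm span}\{u_1,\dots,u_m\}+F=X$. There is a continuous linear map $\ell:X\to\R^m$ with $x-\sum_{j\le m}\ell_j(x)u_j\in F$ for all $x$. Near $x_0$ we have $g(x)=H(\ell(x-x_0))$, where $H(t):=g(x_0+\sum_{j\le m}t_ju_j)$. By independence, $H$ is the convolution of a continuous function on $\R^m$ with a compactly supported $C^\infty$ density. Thus $g$ is of class $C^\infty$.
\end{proof}

We next construct a nonlinear substitute for the projections of a basis. Given subspaces $E_n$ and $F_n$ ($n\ge0$), we use the seminorms
\begin{equation}\label{semi}
t_n(x):=d(x,E_n),\qquad |x|_{a,c}:=d(x,E_a+F_c),\qquad s_n(x):=|x|_{n,n+1}.
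\end{equation}
They measure, respectively, the tail of $x$ after stage $n$, the part of $x$ between stages $a$ and $c$, and a single block of $x$. Note that $|x|_{a,c}\le t_a(x)\le\|x\|$.

\begin{pro}\label{retr}
Let $X$ be a separable normed space, and let $H_1,H_2,\dots$ be closed subspaces of finite codimension. There are finite dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union, closed subspaces $X=F_0\supset F_1\supset\cdots$ of finite codimension with $F_n\subset H_n$ for $n\ge1$, and maps $R_n:X\to E_n$ with the following properties for all $n,k\ge0$ and $x,y\in X$.\\
(i) $t_a(e)\le(1+2^{-n})|e|_{a,n+1}$ for $e\in E_n$ and $0\le a\le n$.\\
(ii) $x-R_nx\in F_n$, and $R_nx=R_ny$ whenever $x-y\in F_{n+1}$.\\
(iii) $d(x-R_nx,F_{n+1})\le3s_n(x)$ and $\|x-R_nx\|\le9t_n(x)$.\\
(iv) $R_nR_k=R_{\min\{n,k\}}$.
\end{pro}

\begin{proof}
Let $(u_n)$ be dense in $X$. We choose the subspaces by induction so that (i) holds and
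\begin{equation}\label{lift}
\text{for each $x\in X$ some $e\in E_n$ has }x-e\in F_n\text{ and }\|e\|\le2d(x,F_n).
\end{equation}
Property (\ref{lift}) is trivial for $n=0$. Suppose that $E_n$ and $F_n$ have been chosen, and let $a\le n$. The unit sphere of $E_n/E_a$ is compact. By the Hahn--Banach theorem, there is a finite set $\Lambda_a$ of functionals of norm at most one, all vanishing on $E_a$, such that
$$
t_a(e)\le(1+2^{-n})\max_{x^*\in\Lambda_a}|\langle x^*,e\rangle|\qquad(e\in E_n).
$$
Let $F_{n+1}$ be the intersection of $F_n\cap H_{n+1}$ with the kernels of all members of $\Lambda_0\cup\dots\cup\Lambda_n$. This gives (i). Next take a finite subset of the closed unit ball of $X/F_{n+1}$ whose convex hull contains $2/3$ times that ball. Lift its points to vectors of norm at most $4/3$. Let $E_{n+1}$ be spanned by these vectors, $E_n$ and $u_{n+1}$. Then (\ref{lift}) holds for $n+1$.

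To define $R_nx$, choose $u\in E_n$ with $d(x-u,F_{n+1})=s_n(x)$. By (\ref{lift}) and $F_{n+1}\subset F_n$, there is $e\in E_n$ with $x-u-e\in F_n$ and $\|e\|\le2s_n(x)$. The conditions on $u$ and $e$ depend only on the coset $x+F_{n+1}$. We make one choice for each coset and set $R_nx:=u+e$. This proves (ii) and the first estimate in (iii).

If $u'\in E_n$ is nearest to $x$, then (i) with $a=0$ gives
$$
\|R_nx-u'\|\le2d(R_nx-u',F_{n+1})\le2\big(3s_n(x)+t_n(x)\big)\le8t_n(x).
$$
The second estimate in (iii) follows. In particular $R_n$ fixes $E_n$, which proves (iv) for $n\ge k$. For $n<k$, (iv) follows from (ii), because $x-R_kx\in F_k\subset F_{n+1}$.
\end{proof}

We keep these objects for the rest of the section. Put $\theta:=9/10$ and
\begin{equation}\label{N}
N_n(x):=\sup\Big\{\sum_{i=0}^\infty\theta^i|x|_{n_i,n_{i+1}}:\ n=n_0<n_1<\cdots\Big\},\qquad N:=N_0.
\end{equation}
Proposition \ref{retr}(i) shows that $\sup_{c>n}|x|_{n,c}=t_n(x)$ for $x\in\bigcup_mE_m$, and by density for all $x$. Therefore
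\begin{equation}\label{Nprop}
t_n(x)\le N_n(x)\le10\,t_n(x)\qquad\text{and}\qquad s_n(x)+\theta N_{n+1}(x)\le N_n(x),
\end{equation}
where the last inequality comes from taking $n_1=n+1$ in (\ref{N}). Thus $N$ is a norm with $\|\cdot\|\le N\le10\|\cdot\|$. The next proposition is the property announced in Step 2.

\begin{pro}\label{pop}
Let $x,b\in X$, $n\ge0$ and $w\in F_{n+1}$. Put $p:=x+w-b$ and $q:=x-R_nb$. If $N(q)>N(p)$, then
\begin{equation}\label{contract}
N_{n+1}(p)\le\frac56N_n(p)+5t_n(x)+2^{-n}\|q\|.
\end{equation}
\end{pro}

\begin{proof}
Choose $0=n_0<n_1<\cdots$ with
\begin{equation}\label{part}
N(p)<\sum_{i=0}^\infty\theta^i|q|_{n_i,n_{i+1}}.
\end{equation}
Let $j$ be the index with $n_j\le n<n_{j+1}$, and put $a:=n_j$ and $\tau:=t_n(x)$. Since $R_nb\in E_n$, we also have $t_n(q)=\tau$. We estimate the terms of (\ref{part}) in three groups.

If $i<j$, then $q-p=b-R_nb-w\in F_n\subset F_{n_{i+1}}$. So $|q|_{n_i,n_{i+1}}=|p|_{n_i,n_{i+1}}$.

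If $i>j$, then $|q|_{n_i,n_{i+1}}\le t_n(q)=\tau$. These terms contribute at most $9\theta^j\tau$.

For $i=j$, take $e\in E_n$ with $\|q-e\|=\tau$. By Proposition \ref{retr}(i),
$$
|q|_{a,n_{j+1}}\le t_a(e)+\tau\le(1+2^{-n})\big(|q|_{a,n+1}+\tau\big)+\tau\le|q|_{a,n+1}+2^{-n}\|q\|+3\tau.
$$
Since $w\in F_{n+1}$ and $b=x+w-p$, Proposition \ref{retr}(iii) gives
$$
|q|_{a,n+1}\le|p|_{a,n+1}+3s_n(b)\le|p|_{a,n+1}+3s_n(p)+3\tau.
$$

Write $M:=\sum_{i<j}\theta^i|p|_{n_i,n_{i+1}}+\theta^j|p|_{a,n+1}$. The three estimates and (\ref{part}) yield
$$
N(p)<M+\theta^j\big(3s_n(p)+15\tau+2^{-n}\|q\|\big).
$$
Using in (\ref{N}) the sequences that begin with $n_0,\dots,n_j,n+1$, we also have
$$
N(p)\ge M+\theta^{j+1}N_{n+1}(p).
$$
Hence $\theta N_{n+1}(p)<3s_n(p)+15\tau+2^{-n}\|q\|$. By (\ref{Nprop}), $s_n(p)\le N_n(p)-\theta N_{n+1}(p)$, and so
$$
4\theta N_{n+1}(p)<3N_n(p)+15\tau+2^{-n}\|q\|.
$$
As $4\theta=18/5$, this implies (\ref{contract}).
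\end{proof}

\section{Lipschitz functions generated by a winning strategy}
In this section $X$ is an infinite dimensional separable Banach space, and we fix a winning strategy of Player I in $\mathcal G(X)$. A {\it position} is a finite, possibly empty, sequence $\sigma=(v_1,\dots,v_j)$ of legal moves of Player II against this strategy. Its length is $|\sigma|=j$. The next move of Player I is denoted by $(\delta(\sigma),G(\sigma))$, and the set of legal replies by
$$
\Sigma(\sigma):=\{v\in G(\sigma):\ \|v\|=\delta(\sigma)\}.
$$

There is a position $\sigma_0$ whose extensions have uniformly bounded sums. Otherwise Player II could extend positions repeatedly to make the partial sums unbounded. Let Player I act as if $\sigma_0$ had already been played, and rescale the remaining game by a small positive factor. We may thus assume that
\begin{equation}\label{bound}
\|v_1+\dots+v_j\|\le1\quad\text{for every position }(v_1,\dots,v_j).
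\end{equation}
In particular $\delta(\sigma)\le2$.

Fix a dense sequence $D(\sigma)$ in each $\Sigma(\sigma)$. Let $\mathcal T$ be the countable tree of positions $(v_1,\dots,v_j)$ with $v_i\in D(v_1,\dots,v_{i-1})$ for all $i$. Since the strategy is winning,
\begin{equation}\label{div}
\sum_jv_j\ \text{ diverges for every infinite branch $(v_j)$ of }\mathcal T.
\end{equation}

\begin{lem}\label{dual}
The dual space $X^*$ is separable.
\end{lem}

\begin{proof}
Let $x^*\in X^*$ and $c>0$. Suppose that the restriction of $x^*$ to $G(\sigma)$ has norm greater than $c$ for every $\sigma\in\mathcal T$. Then $\mathcal T$ has a branch with $\langle x^*,v_j\rangle>c\|v_j\|$ for all $j$. By (\ref{bound}), $\sum_j\|v_j\|\le\|x^*\|/c$, contrary to (\ref{div}). The norm of the restriction equals $d(x^*,G(\sigma)^\perp)$. Hence the countably many finite dimensional spaces $G(\sigma)^\perp$, $\sigma\in\mathcal T$, have dense union in $X^*$.
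\end{proof}

Apply Proposition \ref{retr} to an enumeration of the subspaces $G(\sigma)$, $\sigma\in\mathcal T$. For each $\sigma\in\mathcal T$, choose $k(\sigma)\ge1$ with $F_{k(\sigma)}\subset G(\sigma)$, and put
$$
\eta(\sigma):=2^{-|\sigma|}/k(\sigma).
$$
We submit each $x\in X$ to the following test. Its state consists of a position $\sigma\in\mathcal T$ and an integer $m$. Initially $\sigma=\emptyset$ and $m=0$. At stage $n=1,2,\dots$ one of three things happens.
\begin{itemize}
\item[(T1)] If $\|R_nx-R_{n-1}x\|>\eta(\sigma)$, then $x$ is {\it rejected} and the test stops.
\item[(T2)] If $x$ is not rejected and $w:=R_nx-R_mx$ has norm less than $\delta(\sigma)$, the state is unchanged.
\item[(T3)] If $x$ is not rejected and $\|w\|\ge\delta(\sigma)$, we append to $\sigma$ the first term $v$ of $D(\sigma)$ with $\|v-w\|<4\cdot2^{-|\sigma|}$, and we replace $m$ by $n$.
\end{itemize}

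We check that the term required in (T3) exists. The vector $w$ is the sum of the increments $R_lx-R_{l-1}x$ for $m<l\le n$. Each of them has norm at most $\eta(\sigma)$ and lies in $F_{l-1}$. Those with $l>k(\sigma)$ therefore lie in $G(\sigma)$, and so $d(w,G(\sigma))\le2^{-|\sigma|}$. Moreover $\|R_{n-1}x-R_mx\|<\delta(\sigma)$, whence $\delta(\sigma)\le\|w\|\le\delta(\sigma)+2^{-|\sigma|}$. It follows that
\begin{equation}\label{near}
d(w,\Sigma(\sigma))\le3\cdot2^{-|\sigma|},
\end{equation}
and $v$ exists by density.

Suppose that the test of $x$ appends $v_1,v_2,\dots$ at stages $m_1<m_2<\cdots$, and put $m_0:=0$. Then $m_j\ge j$, and $v_j$ is within $2^{3-j}$ of $R_{m_j}x-R_{m_{j-1}}x$. Summing, we get
\begin{equation}\label{track}
\big\|v_{l+1}+\dots+v_j-(R_{m_j}x-R_{m_l}x)\big\|\le2^{3-l}\qquad(0\le l<j).
\end{equation}
Let $A$ be the set of points that are never rejected.

\begin{pro}\label{set}
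The test and the set $A$ have the following properties.\\
(i) $0\in A$, and $\|b\|\le11$ for all $b\in A$.\\
(ii) $R_k(A)\subset A$ for all $k\ge0$.\\
(iii) For every compact set $K\subset X$ there is $n_K$ such that no point of $K$ is rejected at a stage $n>n_K$.
\end{pro}

\begin{proof}
(i) All increments of $0$ vanish, so $0\in A$. Let $b\in A$, and let $(\sigma,m)$ be the state after stage $n$. Then $\|R_nb-R_mb\|<\delta(\sigma)\le2$. Since $R_0=0$, (\ref{bound}) and (\ref{track}) give $\|R_mb\|\le9$. Thus $\|R_nb\|\le11$, and $R_nb\to b$ by Proposition \ref{retr}(iii).

(ii) Let $b\in A$. By Proposition \ref{retr}(iv), the tests of $b$ and $R_kb$ agree up to stage $k$, and all later increments of $R_kb$ vanish.

(iii) We may assume that $K\ne\emptyset$. The numbers $\tau_n:=\max_{y\in K}t_n(y)$ decrease to $0$, and Proposition \ref{retr}(iii) gives
\begin{equation}\label{osc}
\|R_ny-R_ly\|\le18\tau_l\qquad(y\in K,\ n\ge l).
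\end{equation}
The set $Z:=\{R_ny:\,y\in K,\ n\ge0\}$ is relatively compact. Indeed, for each $l$, its points with $n<l$ form a bounded subset of $E_l$, and the others are within $9\tau_l$ of $K$.

Let $\mathcal T_K$ be the subtree of $\mathcal T$ formed by the positions that occur in the tests of points of $K$. We claim that it is finite.

Fix $\sigma\in\mathcal T_K$. Every vector $w$ to which (T3) is applied at $\sigma$ in one of these tests lies in the compact set
$$
\{w\in{\rm cl}(Z-Z):\ d(w,\Sigma(\sigma))\le3\cdot2^{-|\sigma|}\},
$$
by (\ref{near}). This set is covered by the open balls $B(v,4\cdot2^{-|\sigma|})$ with $v\in D(\sigma)$, hence by finitely many of them. Because (T3) selects the first suitable term, $\sigma$ has only finitely many immediate successors in $\mathcal T_K$.

Suppose that $(v_j)$ is an infinite branch of $\mathcal T_K$. Each initial segment $(v_1,\dots,v_j)$ occurs in the test of some point of $K$. Applying (\ref{track}) and (\ref{osc}) to that point, and using $m_l\ge l$, we obtain
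$$
\|v_{l+1}+\dots+v_j\|\le2^{3-l}+18\tau_l\qquad(l<j).
$$
So $\sum_jv_j$ converges, contrary to (\ref{div}). The claim now follows from K\"onig's lemma.

Consequently $\eta_0:=\min_{\sigma\in\mathcal T_K}\eta(\sigma)$ is positive. By (\ref{osc}), no point of $K$ is rejected at a stage $n$ with $18\tau_{n-1}\le\eta_0$.
\end{proof}

We now combine the set $A$ with the norm $N$ from (\ref{N}).

\begin{them}\label{dist}
The function $\varphi(x):=\inf_{b\in A}N(x-b)$ is $10$-Lipschitz and satisfies $\varphi(x)\ge\|x\|-11$. For each $x\in X$ there is $n\ge1$ such that
\begin{equation}\label{min}
\varphi(x)\le\varphi(x+w)\qquad\text{for all }w\in F_n.
\end{equation}
\end{them}

\begin{proof}
The first sentence follows from $\|\cdot\|\le N\le10\|\cdot\|$ and Proposition \ref{set}(i). Suppose that (\ref{min}) fails at $x$ for every $n$. Then for each $i\ge1$ there are $w_i\in F_i$ and $b_i\in A$ such that $p_i:=x+w_i-b_i$ satisfies
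\begin{equation}\label{less}
N(p_i)<\varphi(x).
\end{equation}

Let $0\le n<i$. Then $w_i\in F_{n+1}$. Since $R_nb_i\in A$, we have
$$
N(x-R_nb_i)\ge\varphi(x)>N(p_i)\qquad\text{and}\qquad\|x-R_nb_i\|\le\|x\|+11.
$$
Proposition \ref{pop} therefore gives
$$
N_{n+1}(p_i)\le\frac56N_n(p_i)+c_n,\qquad c_n:=5t_n(x)+2^{-n}(\|x\|+11).
$$
Define $\alpha_0:=\varphi(x)$ and $\alpha_{n+1}:=\frac56\alpha_n+c_n$. As $c_n\to0$, also $\alpha_n\to0$. By induction and (\ref{Nprop}),
$$
d(p_i,E_n)\le N_n(p_i)\le\alpha_n\qquad(i\ge n).
$$
The sequence $(p_i)$ is bounded and each $E_n$ is finite dimensional, so $(p_i)$ is relatively compact. Hence the points
$$
y_i:=x-p_i=b_i-w_i
$$
all lie in one compact set $K$.

Take $i>n_K$. By Proposition \ref{retr}(ii), $R_ny_i=R_nb_i$ for $n<i$. Since $b_i\in A$, the point $y_i$ is not rejected at any stage $n<i$. By Proposition \ref{set}(iii), it is not rejected at any stage $n\ge i$ either. Thus $y_i\in A$ and $\varphi(x)\le N(x-y_i)=N(p_i)$, which contradicts (\ref{less}).
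\end{proof}

\begin{coro}\label{twenty}
Every $L$-Lipschitz function on $X$ is a uniform limit of $20L$-Lipschitz members of $\PLl(X)$.
\end{coro}

\begin{proof}
Put $\varphi_n(x):=\inf_{w\in F_n}\varphi(x+w)$ for $n\ge1$. Then $0\le\varphi_n\le\varphi$, and $\varphi_n$ induces a $10$-Lipschitz function on the finite dimensional space $X/F_n$. That space has a polyhedral norm lying between the quotient norm and twice the quotient norm. Lemma \ref{clamp} applies to it with $K=2$. Composing with the quotient map, we obtain $20$-Lipschitz functions $h_n\in\PLl(X)$ with
$$
\varphi_n<h_n<\varphi_n+1/n.
$$
So $h_n\le\varphi+1/n$ on $X$. By Theorem \ref{dist}, each $x$ satisfies $h_n(x)>\varphi_n(x)=\varphi(x)$ for some $n$. Lemma \ref{sup}, with $W_n=X$, gives a $20$-Lipschitz function $g\in\PLl(X)$ with $g>\varphi\ge\|\cdot\|-11$. It remains to apply Lemma \ref{clamp} on $X$.
\end{proof}

\section{Approximation by piecewise linear functions}
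Throughout this section $X$ is an infinite dimensional separable Banach space. We first show how winning strategies arise. A function is {\it locally weakly continuous} if every point has a norm neighborhood on which the function is continuous for the relative weak topology. Part (i) below adapts Erd\H os's argument \cite{Er} on the rational points of Hilbert space. Part (ii) is close to the construction of $c_0$-sequences in \cite{PWZ}.

\begin{pro}\label{strat}
Player I has a winning strategy in $\mathcal G(X)$ in each of the following cases.\\
(i) There is a nonempty bounded open set $U$ whose boundary is covered by weakly closed sets $C_1,C_2,\dots$ with empty norm interior.\\
(ii) There is a bump $\beta$ on $X$ which is LFC or locally weakly continuous.
\end{pro}

\begin{proof}
(i) Start with $y_1\in U$, $\rho_1:=1$ and $G_0:=X$. In round $j$, Player I picks $u_j\in U\setminus C_j$ with $\|u_j-y_j\|<\rho_j$. Since $C_j$ is weakly closed, there are a closed subspace $G_j\subset G_{j-1}$ of finite codimension and $\rho_{j+1}\in(0,\rho_j/2]$ such that
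\begin{equation}\label{avoid}
\big(u_j+G_j+B(0,3\rho_{j+1})\big)\cap C_j=\emptyset.
\end{equation}
Player I names $G_j$ and $\delta_j:=\frac12d(u_j,X\setminus U)$. After the reply $v_j$, put $y_{j+1}:=u_j+v_j\in U$.

We have $\sum_j\|u_j-y_j\|\le2$ and $U$ is bounded, so the partial sums of $\sum_jv_j$ are bounded. Suppose that the series converges. Then $(u_j)$ has a limit $u$. Also $\delta_j=\|v_j\|\to0$, so $u\in\partial U$. But for every $j$,
$$
u=u_j+\sum_{i\ge j}v_i+\sum_{i>j}(u_i-y_i).
$$
The first sum lies in $G_j$, and the second has norm at most $2\rho_{j+1}$. By (\ref{avoid}), $u$ belongs to no $C_j$, a contradiction.

(ii) Let $U:=\{x:\,\beta(x)\ne0\}$. Call an open ball $W$ good if for each $u\in U\cap W$ there is a closed subspace $G$ of finite codimension with $(u+G)\cap W\subset U$. Under either hypothesis, every point is the center of a good ball. Let $r(x)$ be the supremum of the radii $r\le1$ for which $B(x,r)$ is good. An open ball contained in a good ball is good, so the positive function $r$ is $1$-Lipschitz.

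Start with $u_1\in U$. In round $j$, Player I names $\delta_j:=r(u_j)/2$ and a subspace $G_j$ with $(u_j+G_j)\cap B(u_j,\frac34r(u_j))\subset U$. Then $u_{j+1}:=u_j+v_j\in U$, so the partial sums are bounded. If $u_j\to u$, then $\|v_j\|\to r(u)/2>0$, which is impossible.
\end{proof}

Next we remove the factor $20$ from Corollary \ref{twenty}. We use the classical fact that, when $X^*$ is separable, the norm of $X$ can be approximated uniformly on the unit ball by equivalent norms of class $C^1$ on $X\setminus\{0\}$ \cite[Chapter II]{DGZ}.

\begin{pro}\label{sharp}
If Player I has a winning strategy in $\mathcal G(X)$, then every $L$-Lipschitz function on $X$ is a uniform limit of $L$-Lipschitz members of $\PLl(X)$.
\end{pro}

\begin{proof}
Given $z\in X$ and $r>0$, Corollary \ref{twenty} provides a Lipschitz function $k\in\PLl(X)$ with $|k(x)-\|x-z\||<r/16$ for all $x$. Then
\begin{equation}\label{beta}
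\beta_{z,r}:=\min\{1,\,\max\{0,\,3-8k/r\}\}
\end{equation}
is a Lipschitz member of $\PLl(X)$. It equals $1$ on $B(z,r/8)$ and $0$ outside $B(z,r/2)$.

We first claim that a $C^1$ function $f$ with Lipschitz constant less than one is a uniform limit of $1$-Lipschitz members of $\PLl(X)$. Let $f$ be $(1-2\lambda)$-Lipschitz with $\lambda>0$, and let $\varepsilon>0$. By the Lindel\"of property there are balls $W_i=B(z_i,r_i)$ such that $\|f'(x)-f'(z_i)\|\le\lambda/20$ on $W_i$ and the balls $B(z_i,r_i/8)$ cover $X$. Put $\beta_i:=\beta_{z_i,r_i}$, and choose $a_i\in(0,\varepsilon/i)$ so that $a_i\beta_i$ is $\lambda$-Lipschitz.

The function $f-f'(z_i)$ is $(\lambda/20)$-Lipschitz on $W_i$. Extend it from $W_i$ to $X$ with the same constant, apply Corollary \ref{twenty}, and add the functional $f'(z_i)$ back. This gives a $(1-\lambda)$-Lipschitz function $k_i\in\PLl(X)$ with $|k_i-f|<a_i/4$ on $W_i$. The function
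$$
h_i:=k_i+a_i\big(\beta_i-\tfrac12\big)
$$
is $1$-Lipschitz. It satisfies $h_i\le f+a_i$ on $W_i$, $h_i>f$ on $B(z_i,r_i/8)$, and $h_i<f$ on $W_i\setminus B(z_i,r_i/2)$. Lemma \ref{sup} proves the claim.

By Lemma \ref{dual}, $X^*$ is separable. So for each $m\ge2$ there is a norm $\nu_m$, of class $C^1$ away from $0$, such that
$$
(1-m^{-2})\|\cdot\|\le\nu_m\le c_m\|\cdot\|\qquad\text{with }c_m<1.
$$
The $C^1$ functions $(\nu_m^2+s)^{1/2}$ are $c_m$-Lipschitz and tend uniformly to $\nu_m$ as $s\downarrow0$. The claim therefore gives $1$-Lipschitz functions $g_m\in\PLl(X)$ with
$$
\nu_m+1/m<g_m<\nu_m+2/m.
$$
Then $g_m\le\|\cdot\|+2/m$, and $g_m(x)>\|x\|$ as soon as $m\ge\|x\|$. By Lemma \ref{sup}, $g:=\sup_mg_m$ is a $1$-Lipschitz member of $\PLl(X)$ with $g>\|\cdot\|$. Now apply Lemma \ref{clamp} with $K=1$.
\end{proof}

The converse implications rest on the following observation.

\begin{lem}\label{level}
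Let $g\in\PLc(X)$, let $U$ be a bounded open set, and suppose that $g(x)<\inf_{\partial U}g$ for some $x\in U$. Then some nonempty bounded open set has its boundary covered by countably many closed hyperplanes.
\end{lem}

\begin{proof}
Let $a_1,a_2,\dots$ be the affine pieces of $g$. Choose $c$ with $g(x)<c<\inf_{\partial U}g$ such that no $a_i$ is identically equal to $c$. The set $V:=\{y\in U:\,g(y)<c\}$ is nonempty, bounded and open. If $y\in\partial V$, then $y\in{\rm cl}(U)$ and $g(y)\le c$. Hence $y\in U$, and so $g(y)=c$. Thus $\partial V$ is covered by the sets $\{a_i=c\}$, each of which is empty or a closed hyperplane.
\end{proof}

We can now state and prove the main result.

\begin{them}\label{main}
For an infinite dimensional separable Banach space $X$, the following statements are equivalent.\\
(i) Player I has a winning strategy in $\mathcal G(X)$.\\
(ii) The boundary of some nonempty bounded open set is covered by countably many closed hyperplanes.\\
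(iii) The boundary of some nonempty bounded open set is covered by countably many weakly closed sets with empty norm interior.\\
(iv) $X$ has a bump which is LFC or locally weakly continuous.\\
(v) For every normed space $Y$, every continuous map $f:X\to Y$ is a uniform limit of members of $\PLl(X,Y)$.\\
(vi) Every $L$-Lipschitz function $f:X\to\R$ is a uniform limit of $L$-Lipschitz members of $\PLl(X)$.\\
(vii) Every $L$-Lipschitz function $f:X\to\R$ is a uniform limit of $L$-Lipschitz $C^\infty$ LFC functions.\\
(viii) $X$ has a Lipschitz $C^\infty$ LFC bump.
\end{them}

\begin{proof}
The implications (ii)$\Rightarrow$(iii) and (viii)$\Rightarrow$(iv) are trivial. Proposition \ref{strat} gives (iii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i). Proposition \ref{sharp} gives (i)$\Rightarrow$(vi), and Lemma \ref{smooth} gives (vi)$\Rightarrow$(vii).

(vii)$\Rightarrow$(viii). Take a $1$-Lipschitz $C^\infty$ LFC function within $1$ of the norm. Compose it with a $C^\infty$ function on $\R$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

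(vi)$\Rightarrow$(v). Let $\varepsilon>0$. Choose balls $B(z_i,r_i)$ on which $\|f-f(z_i)\|<\varepsilon$ and such that the balls $B(z_i,r_i/8)$ cover $X$. By (vi), the functions $\beta_i:=\beta_{z_i,r_i}$ of (\ref{beta}) exist. Put
$$
\mu_0:=0,\qquad\mu_i:=\max\{\beta_1,\dots,\beta_i\},\qquad\chi_i:=\mu_i-\mu_{i-1}.
$$
Each $\chi_i\in\PLl(X)$ is nonnegative and vanishes outside $B(z_i,r_i)$. On $B(z_i,r_i/8)$ we have $\chi_1+\dots+\chi_i=1$ and $\chi_l=0$ for $l>i$. Hence $\sum_i\chi_if(z_i)$ belongs to $\PLl(X,Y)$ and is within $\varepsilon$ of $f$.

(v)$\Rightarrow$(ii). Take $g\in\PLl(X)\subset\PLc(X)$ within $1/3$ of the norm, and apply Lemma \ref{level} with $U=B(0,1)$ and $x=0$.
\end{proof}

By Theorem FH, these conditions hold when $X$ is isomorphically polyhedral, for example when $X=c_0$. By \cite{PWZ,FZ} they fail for $\ell_p$ and $L_p[0,1]$ ($1\le p<\infty$), for $C[0,1]$, and for every reflexive $X$.

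Condition (iv) also applies to smooth bumps that are not assumed to be LFC. On spaces that do not contain $c_0$, a $C^2$ bump is known to produce a bump with uniformly continuous, hence bounded, derivative \cite{FWZ}. The next corollary concerns spaces at the opposite extreme.

\begin{coro}\label{ctwo}
Suppose that every normalized weakly null sequence in $X$ has a subsequence equivalent to the unit vector basis of $c_0$. If $X$ has a bump with locally uniformly continuous Fr\'echet derivative, in particular a $C^2$ bump, then $X$ has a Lipschitz $C^\infty$ LFC bump.
\end{coro}

\begin{proof}
We use three known results.
\begin{itemize}
\item A separable Banach space with a Fr\'echet differentiable bump has separable dual \cite[Chapter II]{DGZ}.
\item Under our hypothesis there is a constant $K$ such that every normalized weakly null sequence in $X$ has a subsequence $(y_n)$ with $\|\sum_n\lambda_ny_n\|\le K\max_n|\lambda_n|$ for all finitely supported $(\lambda_n)$ \cite{KO}.
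\item A real function with uniformly continuous derivative on the unit ball of $c_0$ is weakly sequentially continuous on that ball \cite{Ha98}.
\end{itemize}

Let $\beta$ be the bump, let $\beta'$ be uniformly continuous on $B(x_0,\rho)$, and put $r:=\rho/(4K+2)$. By Theorem \ref{main}, it is enough to show that $\beta$ is weakly continuous on $B(x_0,r)$. Since $X^*$ is separable, we may work with sequences.

Suppose that $x_n\to x$ weakly in $B(x_0,r)$ and $\inf_n|\beta(x_n)-\beta(x)|>0$. Then $\inf_n\|x_n-x\|>0$. After passing to a subsequence, there is an operator $T:c_0\to X$ with $\|T\|\le4Kr$ and $T(e_n/2)=x_n-x$, where $(e_n)$ is the unit vector basis. The function $u\mapsto\beta(x+Tu)$ has uniformly continuous derivative on the unit ball of $c_0$. As $e_n/2\to0$ weakly, we get $\beta(x_n)\to\beta(x)$, a contradiction.
\end{proof}

Finally we return to optimization. A function $g$ has a nonempty set $S$ as its set of {\it weak sharp minima} if $g=\inf g$ on $S$ and $g\ge\inf g+\kappa\,d(\cdot,S)$ on $X$ for some $\kappa>0$ (see \cite{BF}, and \cite{ZY08} for piecewise linear multiobjective problems). Countably piecewise linear models turn out to be either completely flexible or very rigid, depending only on the space.

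\begin{coro}\label{dich}
Exactly one of the following alternatives holds.\\
(a) The conditions of Theorem \ref{main} are satisfied. In this case every nonempty closed set $S\subset X$ is the set of weak sharp minima of a $1$-Lipschitz function $g\in\PLc(X)$ which is locally piecewise linear outside $S$.\\
(b) For every $q\ge1$, every $f\in\PLc(X,\R^q)$ and every bounded open set $U$,
\begin{equation}\label{maxp}
f(U)\subset{\rm cl}\,f(\partial U).
\end{equation}
In this case no $g\in\PLc(X)$ has a bounded set of weak sharp minima, and every such $g$ satisfies $\sup_{\|x\|\le1}|g(x)-\|x\||\ge1/2$.
\end{coro}

\begin{proof}
Suppose that (\ref{maxp}) fails at $x\in U$. Then $\|f(\cdot)-f(x)\|_\infty$ belongs to $\PLc(X)$, vanishes at $x$, and has positive infimum on $\partial U$. By Lemma \ref{level}, Theorem \ref{main}(ii) holds.

Suppose instead that (\ref{maxp}) always holds. Applying it to a large ball and to the unit ball gives the two further assertions in (b). The second of them rules out Theorem \ref{main}(v).

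It remains to construct $g$ in case (a). Write $d:=d(\cdot,S)$. For $k\in\mathbb Z$, take a $1$-Lipschitz function $h_k\in\PLl(X)$ with $|h_k-d|<2^k/8$, and put
$$
g_k:=\min\Big\{2^{k-1},\ \max\big\{0,\ h_k-\tfrac54\,2^k\big\}\Big\},\qquad g:=\sum_{k\in\mathbb Z}g_k.
$$
We have $g_k=0$ where $d\le\frac98\,2^k$, and $g_k=2^{k-1}$ where $d\ge\frac{15}8\,2^k$. Hence $g=0$ on $S$, and $2^{k-1}\le g\le2^k$ where $2^k\le d<2^{k+1}$. Therefore
$$
d/4\le g\le d.
$$
The intervals $[\frac98\,2^k,\frac{15}8\,2^k]$ are pairwise disjoint. So near each point outside $S$, the function $g$ is a constant plus at most one $g_k$. It is thus locally piecewise linear and locally $1$-Lipschitz outside $S$. If a segment $[x,y]$ meets $S$, then $|g(x)-g(y)|\le\max\{d(x),d(y)\}\le\|x-y\|$. Hence $g$ is $1$-Lipschitz on $X$. The Lindel\"of property of $X\setminus S$ shows that $g\in\PLc(X)$.
\end{proof}

{\bf Remark.} Conditions (i)--(iv) of Theorem \ref{main} do not depend on the choice of an equivalent norm. Hence (vi) and (vii), with no loss in the Lipschitz constant, hold for all equivalent norms as soon as they hold for one. The proof neither uses nor produces a polyhedral norm. It does not cover nonseparable spaces. It also does not decide whether every separable space with a $C^k$ bump, $k\ge2$, has a Lipschitz $C^k$ bump; we obtain this only under the conditions of Theorem \ref{main}, in particular in the setting of Corollary \ref{ctwo}.

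\begin{thebibliography}{99}

\bibitem{ABB} {\sc K.~J. Arrow, E.~W. Barankin and D. Blackwell}, {\em Admissible points of convex sets}, in Contributions to the Theory of Games, Vol.~II, Princeton University Press, 1953, pp.~87--91.

\bibitem{BF} {\sc J.~V. Burke and M.~C. Ferris}, {\em Weak sharp minima in mathematical programming}, SIAM J. Control Optim., 31 (1993), pp.~1340--1359.

\bibitem{DFH} {\sc R. Deville, V. Fonf and P. H\'ajek}, {\em Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces}, Israel J. Math., 105 (1998), pp.~139--154.

\bibitem{DGZ} {\sc R. Deville, G. Godefroy and V. Zizler}, {\em Smoothness and Renormings in Banach Spaces}, Longman, Harlow, 1993.

\bibitem{Er} {\sc P. Erd\H os}, {\em The dimension of the rational points in Hilbert space}, Ann. of Math., 41 (1940), pp.~734--736.

\bibitem{FWZ} {\sc M. Fabian, J.~H.~M. Whitfield and V. Zizler}, {\em Norms with locally Lipschitzian derivatives}, Israel J. Math., 44 (1983), pp.~262--276.

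\bibitem{FZ} {\sc M. Fabian and V. Zizler}, {\em A note on bump functions that locally depend on finitely many coordinates}, Bull. Austral. Math. Soc., 56 (1997), pp.~447--451.

\bibitem{Fo} {\sc V.~P. Fonf}, {\em Three characterizations of polyhedral Banach spaces}, Ukrainian Math. J., 42 (1990), pp.~1145--1148.

\bibitem{Fry} {\sc R. Fry}, {\em Approximation by functions with bounded derivative on Banach spaces}, Bull. Austral. Math. Soc., 69 (2004), pp.~125--131.

\bibitem{Ha95} {\sc P. H\'ajek}, {\em Smooth norms that depend locally on finitely many coordinates}, Proc. Amer. Math. Soc., 123 (1995), pp.~3817--3821.

\bibitem{Ha98} {\sc P. H\'ajek}, {\em Smooth functions on $c_0$}, Israel J. Math., 104 (1998), pp.~17--27.

\bibitem{HJ08} {\sc P. H\'ajek and M. Johanis}, {\em Smoothing of bump functions}, J. Math. Anal. Appl., 338 (2008), pp.~1131--1139.

\bibitem{HJ10} {\sc P. H\'ajek and M. Johanis}, {\em Smooth approximations}, J. Funct. Anal., 259 (2010), pp.~561--582.

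\bibitem{HJb} {\sc P. H\'ajek and M. Johanis}, {\em Smooth Analysis in Banach Spaces}, De Gruyter, Berlin, 2014.

\bibitem{Jo} {\sc M. Johanis}, {\em Locally flat Banach spaces}, Czechoslovak Math. J., 59 (2009), pp.~273--284.

\bibitem{KO} {\sc H. Knaust and E. Odell}, {\em On $c_0$ sequences in Banach spaces}, Israel J. Math., 67 (1989), pp.~153--169.

\bibitem{OS} {\sc E. Odell and Th. Schlumprecht}, {\em Trees and branches in Banach spaces}, Trans. Amer. Math. Soc., 354 (2002), pp.~4085--4108.

\bibitem{PWZ} {\sc J. Pechanec, J.~H.~M. Whitfield and V. Zizler}, {\em Norms locally dependent on finitely many coordinates}, An. Acad. Brasil. Ci\^enc., 53 (1981), pp.~415--417.

\bibitem{ZY08} {\sc X.~Y. Zheng and X.~Q. Yang}, {\em Weak sharp minima for piecewise linear multiobjective optimization in normed spaces}, Nonlinear Anal., 68 (2008), pp.~3771--3779.

\bibitem{ZY} {\sc X.~Y. Zheng and X.~Q. Yang}, {\em Fully piecewise linear vector optimization problem}, arXiv:2009.10540, 2020.

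\end{thebibliography}

\end{document}
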